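\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Nb}{\bar{\mathcal{N}}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\setdef}[2]{\{#1 : #2\}}
\newcommand{\until}[1]{\{1,\dots,#1\}}
\newcommand{\longthmtitle}[1]{\mbox{}\emph{(#1):}}
\newcommand{\demo}{\hfill$\bullet$}
\DeclareMathOperator{\sat}{sat}
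\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\allowdisplaybreaks

\begin{document}

\title{\bf Exact, Approximate or Impossible: Distributed and Anytime
  Optimization with Finite Gain under Affine Equality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  This paper asks how accurately, and how fast, a distributed
  autonomous dynamical system can minimize a separable, smooth and
  strongly convex cost while satisfying known affine equality
  constraints at all times, whatever the initial values of its
  auxiliary states. For dynamics with a fixed global Lipschitz
  constant that must reach accuracy $\delta$ for every cost, we prove
  that the optimal settling time is $\Theta(\log(1/\delta))$,
  $\Theta(1/\delta)$ or infinite, and we characterize the three cases.
  In the second one, every positive accuracy is attainable but exact
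  convergence is not. Our lower bounds allow any amount of memory, and
  the matching algorithm uses memory per agent linear in the network
  size. We also prove that deciding whether every positive accuracy is
  attainable is NP-complete. It remains NP-hard for locally Lipschitz
  dynamics tuned to a bounded set of costs.
\end{abstract}

\section{Introduction}\label{sec:introduction}

When the state of an optimization algorithm is applied to a physical
network, it has to be feasible long before it is optimal. Mestres and
Cort\'es~\cite{MC} designed a dynamical system for separable convex
programs that is both distributed and \emph{anytime}, meaning that it
never leaves the feasible set. Their guarantee has two limitations.
First, a local quadratic program must be feasible at every
agent~\cite[Assumption~2]{MC}. For constraints $\sum_i A_ix_i=b$ and
unrestricted auxiliary states, this means that every block $A_i$ has
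full row rank. Second, the trajectories approach a neighborhood of the
optimizer whose size is set by design parameters. One may hope to
remove the first limitation by a sharper rank test and the second by a
better design. We show that, already for affine equality constraints,
neither hope can be realized in full. Approximate convergence is
possible on strictly more networks than exact convergence, and
recognizing those networks is NP-hard.

\subsubsection*{Literature Review}
The algorithm in~\cite{MC} feeds saddle-point dynamics into the safe
gradient flow of~\cite{AC}. Later methods converge exactly. The one
in~\cite{WZCG} assumes blocks of full row rank, and the one
in~\cite{LTWDJ} combines a local rank condition with connectivity of
the agents involved in each constraint. The recent work~\cite{LDD}
does not need the local programs to be feasible for all auxiliary
states, but it needs a suitable initialization of these states. Lower
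bounds for coupled constraints without the anytime requirement appear
in~\cite{YRK}.

The work closest to ours is that of Wu, Magn\'usson and
Johansson~\cite{WMJ}. Their \emph{reachability} condition asks that
the feasible directions be spanned by those supported on single
neighborhoods. Under it, they give a feasible method with a linear
rate for strongly convex costs. They also observe that the condition
is necessary for schemes whose updates are sums of such directions. We
do not restrict the form of the updates, and find that reachability is
then no longer necessary for arbitrarily accurate solutions.

Several of our ideas have precedents in other areas. Signaling through
the plant is classical in decentralized control~\cite{W}, where
NP-hard design problems are also known~\cite{BT}. A gap between exact
and practical stabilization is familiar from nonholonomic
systems~\cite{B,MS}, and our use of oscillations follows vibrational
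control~\cite{M}. We credit more specific tools where we use them.

\subsubsection*{Statement of Contributions}
We consider affine equality constraints known to the designer, private
smooth and strongly convex costs, and autonomous, locally Lipschitz,
distributed dynamics that are anytime for all initial auxiliary
states. We associate to the network three subspaces
$S_0\subseteq S_\infty\subseteq K$. Here $K$ is the space of feasible
directions, $S_0=K$ is the reachability condition of~\cite{WMJ}, and
$S_\infty$ is new. It collects the directions along which distant
agents can move in step by reading a quantity that the constraints
force to be the same for all of them.

Our first result, Theorem~\ref{thm:main}, concerns dynamics with a
fixed global Lipschitz constant that reach accuracy $\delta$ for all
costs and initial conditions. If $S_0=K$, the optimal settling time is
$\Theta(\log(1/\delta))$, as one expects from~\cite{WMJ}. If
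$S_0\neq S_\infty=K$, it is $\Theta(1/\delta)$, and exact convergence
is impossible even without a global Lipschitz bound. If
$S_\infty\neq K$, no finite accuracy is attainable. The upper bounds
come from a new algorithm which, unlike that of~\cite{MC}, needs
memory per agent linear in the network size.

Our second result, Theorem~\ref{thm:np}, shows that deciding whether
$S_\infty=K$ is NP-complete. NP-hardness persists if we drop the
global Lipschitz bound and allow tuning to a bounded set of costs, in
the spirit of the practical convergence of~\cite{MC}. Hence, unless
P${}={}$NP, no assumption that is checkable in polynomial time is
necessary and sufficient for that kind of guarantee. We do not
characterize this weaker notion of solvability in general, but we do
for constraints that equate copies of shared variables.

\section{Preliminaries}\label{sec:prelims}

We collect here two classical facts used in the
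proofs.\footnote{Norms are Euclidean. The dual of a vector space $K$
  is $K^*$. For $x\in\real^{nN}$, $x_i\in\real^n$ is its $i$th block,
  and the support of $x$ is $\setdef{i}{x_i\neq0}$. For an undirected
  graph $\Gc$ on $V=\until{N}$, $\Nc_i$ is the set of neighbors of
  $i$, $\Nb_i=\Nc_i\cup\{i\}$, and $L$ is the Laplacian. We write
  $\sat(t)=\max\{-1,\min\{1,t\}\}$ and $\partial_u$ for the derivative
  along $u$. Bounds on derivatives of locally Lipschitz functions of
  time hold almost everywhere.}

\subsubsection*{Hilbert's Nullstellensatz}
Let $\Ic$ be an ideal of complex polynomials in finitely many
variables. If a polynomial vanishes at every common complex zero of
$\Ic$, then one of its powers belongs to
$\Ic$~\cite[Chapter~4]{CLO}.

\subsubsection*{Zero-Sum Subsets}
Given distinct three-element subsets $\Gamma_1,\dots,\Gamma_M$ of
$\until{3d}$, with $M>d\geq2$, it is NP-complete to decide whether $d$
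of them partition $\until{3d}$~\cite{GJ}. The integers
\begin{align*}
  t_i=d\sum_{e\in\Gamma_i}(d+1)^e-\sum_{e=1}^{3d}(d+1)^e
\end{align*}
are distinct. By uniqueness of expansions in base $d+1$, a choice of
$d$ of them has zero sum exactly when the corresponding subsets form a
partition. It is therefore NP-hard to decide whether some $d$ among
$M>d\geq 2$ distinct integers sum to zero.

\section{Problem Statement}\label{sec:problem}

A group of $N$ agents communicates over a connected undirected graph
$\Gc$ and seeks the solution $x^*$ of
\begin{align}\label{eq:problem}
  \min_{x\in\real^{nN}} f(x)=\sum_{i=1}^N f_i(x_i)
  \quad\text{s.t.}\quad \sum_{i=1}^N A_ix_i=b.
\end{align}
Fix $0<\mu\leq\ell$, and let $\Cc$ be the set of costs $f$ for which
each $f_i$ is $\mu$-strongly convex with $\ell$-Lipschitz gradient.
Write $A=[A_1,\dots,A_N]$ and $K=\ker A$. The following assumption is
in force throughout.

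\begin{assumption}\longthmtitle{Known constraints}\label{as:known}
  The feasible set of~\eqref{eq:problem} has more than one point. The
  algorithm may depend on $\Gc$, $A$, $b$, $\mu$ and $\ell$.
\end{assumption}

After a translation we take $b=0$, so the feasible set is $K$. Every
$\bar x\in K$ is the optimizer for some cost in $\Cc$, namely
$f^{\bar x}(x)=\frac\mu2\norm{x-\bar x}^2$.

Agent $i$ may keep an auxiliary state $w_i$ of any finite dimension,
and $w=(w_1,\dots,w_N)$ ranges over a Euclidean space $\Wc$. An
algorithm assigns to each $f\in\Cc$ a locally Lipschitz system
\begin{align}\label{eq:algorithm}
  \dot x=X(x,w;f),\qquad \dot w=W(x,w;f).
\end{align}
No regularity in $f$ is required. The algorithm is \emph{admissible}
if it is
\begin{enumerate}
\item \emph{distributed}: $X_i$ and $W_i$ depend only on
  $(x_j,w_j,f_j)$ for $j\in\Nb_i$;
\item \emph{anytime}: solutions that start in $K\times\Wc$ remain
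  there.
\end{enumerate}
We only consider initial conditions in $K\times\Wc$. The \emph{gain}
of an algorithm is the supremum over $f\in\Cc$ of the Lipschitz
constant of~\eqref{eq:algorithm} on $K\times\Wc$, and may be infinite.
We say that the algorithm is
\begin{itemize}
\item \emph{exact} if $x(t)\to x^*$ for all $f\in\Cc$ and all initial
  conditions;
\item \emph{$\delta$-accurate} if, for all $f\in\Cc$ and all initial
  conditions, $\norm{x(t)-x^*}\leq\delta$ for all large $t$;
\item \emph{weakly $\delta$-accurate} if the last property holds for
  the costs $f^{\bar x}$ with $\bar x\in K$, $\norm{\bar x}\leq1$, and
  the initial condition $(0,0)$.
\end{itemize}
In each case the solutions in question must exist for all $t\geq0$.
The \emph{settling time} of a $\delta$-accurate algorithm is the
infimum of the times $T\geq0$ such that $\norm{x(t)-x^*}\leq\delta$
whenever
\begin{align}\label{eq:normalized}
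  \norm{\nabla f(0)}\leq1,\qquad\norm{(x(0),w(0))}\leq1
\end{align}
and $t\geq T$. Multiplying a vector field by a constant trades gain
for time, so speed is meaningful only at a fixed gain. Our aim is to
determine $T(\delta)$, the infimum of the settling times of admissible
$\delta$-accurate algorithms with gain at most one. We set
$T(\delta)=\infty$ if there are none.

\begin{remark}\longthmtitle{Scope of the model}\label{rem:scope}
  When every $A_i$ has full row rank, the algorithm of~\cite{MC} is
  admissible, since its invariance property holds for arbitrary
  initial auxiliary states~\cite[Section~V]{MC}. Its parameters are
  chosen in view of the problem data. Weak accuracy is meant as a
  minimal requirement on algorithms tuned in this way. Our lower
  bounds do not apply to methods whose feasibility depends on a
  prescribed initialization of $w$ or on a clock shared by all
  agents. \demo
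\end{remark}

\section{Limits on Accuracy and Speed}\label{sec:limits}

We first identify the part of the motion that costs and auxiliary
states cannot influence directly. We then show that locality makes
this part rigid, and derive the lower bounds.

\subsection{Local moves and channels}

For $\alpha\subseteq V$, let $K_\alpha$ be the space of vectors in $K$
with support in $\alpha$. Define
\begin{align*}
  S_0=\sum_{j=1}^N K_{\Nb_j},\qquad \Uc_i=K_{V\setminus\Nb_i}.
\end{align*}
Thus $S_0$ is spanned by the feasible moves of single neighborhoods,
and $\Uc_i$ consists of the feasible moves that agent $i$ cannot see.
Agent $i$ \emph{reads} $\xi\in K^*$ if $\xi$ vanishes on $\Uc_i$.
Equivalently, $\xi(x)$ is a linear function of $(x_j)_{j\in\Nb_i}$ for
$x\in K$.

\begin{definition}\longthmtitle{Channels and closure}
  A pair $(\xi,v)\in K^*\times K$ is a \emph{channel} if every agent
  in the support of $v$ reads $\xi$. A subspace $S\subseteq K$ is
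  \emph{saturated} if $v\in S$ for every channel $(\xi,v)$ with
  $\xi|_S\neq0$. We let $S_\infty$ be the smallest saturated subspace
  that contains $S_0$.
\end{definition}

The subspace $S_\infty$ exists because $K$ is saturated, and so is any
intersection of saturated subspaces. A channel lets the agents move
along $v$, without losing feasibility, at a speed that is any function
of $\xi(x)$. They can therefore steer along $v$ once they can steer
$\xi(x)$.

Given an admissible algorithm, define its \emph{drift} by
$X^0(x)=X(x,0;f^0)$ for $x\in K$. By the anytime property,
$X(x,w;f)\in K$ whenever $x\in K$. For $\eta\in K^*$ we can thus set
$g_\eta=\eta\circ X^0$.

\begin{lemma}\longthmtitle{Motion transversal to
    $S_0$}\label{lem:drift}
  Consider an admissible algorithm and $\eta\in K^*$ that vanishes on
  $S_0$. Then,
  \begin{enumerate}
  \item $\frac{d}{dt}\eta(x)=g_\eta(x)$ along every solution, for
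    every $f\in\Cc$;
  \item if some solution satisfies $\norm{x(t)-\bar x}\leq\delta$ for
    all large $t$, where $\bar x\in K$, then $g_\eta$ has a zero within
    distance $\delta$ of $\bar x$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Fix $x\in K$ and pass from $(0,f^0)$ to $(w,f)$ by changing the pair
  $(w_j,f_j)$ of one agent at a time. All intermediate costs are in
  $\Cc$, so all intermediate values of $X$ are in $K$. The $j$th
  change affects only the blocks in $\Nb_j$, so it adds to $X$ an
  element of $K_{\Nb_j}$. Hence $X(x,w;f)-X^0(x)\in S_0$, which
  proves~(i). If (ii) failed, then on the closed ball of $K$ with
  center $\bar x$ and radius $\delta$, the function $g_\eta$ would
  have constant sign and be bounded away from zero. By~(i),
  $\eta(x(t))$ would be unbounded, a contradiction.
\end{proof}

A drift need not be a sum of motions along channels. The next result
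shows that any dependence that channels do not account for is
polynomial. It uses the classical correspondence between
constant-coefficient differential equations and the zeros of their
symbols~\cite{E}.

\begin{lemma}\longthmtitle{Rigidity of the drift}\label{lem:rigid}
  Let $\eta\in K^*$ and $s\in K$ satisfy $\xi(s)\eta(v)=0$ for every
  channel $(\xi,v)$. There is an integer $\nu$ such that, for every
  admissible algorithm and every $x\in K$, the function
  $t\mapsto g_\eta(x+ts)$ is a polynomial of degree less than $\nu$.
\end{lemma}
\begin{proof}
  Identify complex polynomials in $\xi\in K^*\otimes\mathbb{C}$ with
  constant-coefficient differential operators on $K$, so that
  $\xi\mapsto\xi(u)$ corresponds to $\partial_u$. Let $\Ic$ be the
  ideal of polynomials that annihilate $g_\eta$, in the sense of
  distributions, for every admissible algorithm.

  Take a complex $\xi$ with $\xi(s)\neq0$. We show that it is not a
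  common zero of $\Ic$. Let $\beta=\setdef{i}{\xi|_{\Uc_i}\neq0}$.
  Let $\xi'$ be the real or the imaginary part of $\xi$, chosen so
  that $\xi'(s)\neq0$. Every agent outside $\beta$ reads $\xi'$. If
  $v\in K$ satisfies $v_i=0$ for all $i\in\beta$, then $(\xi',v)$ is a
  channel and so $\eta(v)=0$. Hence there are $\eta_i\in\real^n$ with
  $\eta(v)=\sum_{i\in\beta}\eta_i^Tv_i$ on $K$, and
  \begin{align*}
    g_\eta=\sum_{i\in\beta}\eta_i^TX^0_i.
  \end{align*}
  For $i\in\beta$, choose $u_i\in\Uc_i$ with $\xi(u_i)\neq0$. Since
  the algorithm is distributed, $X_i^0$ is invariant under
  translations along $u_i$. The operator
  $\prod_{i\in\beta}\partial_{u_i}$ therefore annihilates each term of
  the sum. (If $\beta$ is empty, this operator is the identity and
  $g_\eta=0$.) It belongs to $\Ic$, and its value at $\xi$ is
  $\prod_{i\in\beta}\xi(u_i)\neq0$.

  Thus $\xi\mapsto\xi(s)$ vanishes at all common zeros of $\Ic$. By
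  the Nullstellensatz, $\partial_s^\nu\in\Ic$ for some $\nu$. Every
  mollification of $g_\eta$ is then a polynomial of degree less than
  $\nu$ on each line parallel to $s$. Since $g_\eta$ is continuous, it
  is their pointwise limit and has the same property.
\end{proof}

\subsection{Lower bounds}

We begin with exact convergence, which fails outside the reachability
condition regardless of the gain.

\begin{proposition}\longthmtitle{Obstruction to exact
    convergence}\label{prop:exact}
  If $S_0\neq K$, no admissible algorithm is exact. This remains true
  if convergence is required only for the costs $f^{\bar x}$ with
  $\bar x\in K$, $\norm{\bar x}\leq1$, and for initial conditions in
  the open unit ball $\mathcal{B}$ of $K\times\Wc$.
\end{proposition}
\begin{proof}
  Suppose otherwise, and take $\eta\neq0$ vanishing on $S_0$. By
  Lemma~\ref{lem:drift}(ii) and continuity, $g_\eta=0$ on the unit
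  ball of $K$. For the cost $f^0$, every solution from $\mathcal{B}$
  has $x(t)\to0$. By Lemma~\ref{lem:drift}(i), $\eta(x(t))$ is
  eventually constant, and hence eventually zero. So $\mathcal{B}$ is
  the union over $k\in\mathbb{N}$ of the sets of initial conditions
  with $\eta(x(k))=0$. The time-$k$ flow maps $\mathcal{B}$
  homeomorphically onto an open subset of $K\times\Wc$, so each of
  these sets is nowhere dense. This contradicts Baire's theorem.
\end{proof}

An accurate algorithm must be able to stop near every feasible point.
At finite gain, this forces the transversal drift to be small
everywhere.

\begin{proposition}\longthmtitle{Lower bounds at finite
    gain}\label{prop:lower}
  For every $\delta>0$,
  \begin{enumerate}
  \item $T(\delta)\geq\log(1/\delta)$;
  \item if $S_0\neq K$, then $T(\delta)\geq1/\delta-1$;
  \item if $S_\infty\neq K$, no admissible algorithm with finite gain
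    is $\delta$-accurate.
  \end{enumerate}
\end{proposition}
\begin{proof}
  Consider an admissible $\delta$-accurate algorithm with gain at most
  one. In~(iii) this is arranged by rescaling time. In~(i) and~(ii),
  let $T$ be any finite time larger than its settling time, and use
  the cost $f^0$.

  (i) The flow $\Psi_T$ is a bijection of $K\times\Wc$ whose inverse
  is $e^T$-Lipschitz. For a unit vector $v\in K$, both points
  $\Psi_T(0,0)\pm e^{-T}(v,0)$ therefore come from initial conditions
  of norm at most one. Their $x$-components are $2e^{-T}$ apart and
  within $\delta$ of the origin, so $e^{-T}\leq\delta$.

  (ii) Let $\eta$ vanish on $S_0$. Lemma~\ref{lem:drift}(ii), applied
  with the costs $f^{\bar x}$, gives a zero of $g_\eta$ within
  $\delta$ of every point of $K$. The bound on the gain then yields
  \begin{align}\label{eq:small}
    |g_\eta(x)|\leq\delta\norm{\eta}\qquad\forall x\in K.
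  \end{align}
  Take $w(0)=0$, a unit vector $x(0)\in K$ orthogonal to $S_0$, and
  $\eta(x)=x(0)^Tx$. Then $\delta\geq\eta(x(T))\geq1-\delta T$.

  (iii) Let $\eta$ vanish on $S_\infty$ and let $s\in S_\infty$. Every
  channel satisfies $\xi(s)=0$ or $v\in S_\infty$, so
  Lemma~\ref{lem:rigid} applies. The polynomial
  $t\mapsto g_\eta(x+ts)$ is bounded by~\eqref{eq:small}, and hence
  constant. Let $\pi$ be the orthogonal projection of $K$ onto the
  orthogonal complement of $S_\infty$ in $K$. We have shown that
  $\pi X^0(x)=\pi X^0(\pi x)$, and Lemma~\ref{lem:drift}(i) gives
  \begin{align*}
    \tfrac{d}{dt}\pi x=\pi X^0(\pi x).
  \end{align*}
  By uniqueness of solutions, $\pi x(t)$ does not depend on the cost.
  The algorithm thus cannot reach accuracy $\delta$ for both $f^0$ and
  $f^{\bar x}$ when $\norm{\pi\bar x}>2\delta$.
\end{proof}

The last obstruction needs neither finite gain nor unbounded sets of
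costs.

\begin{proposition}\longthmtitle{Obstruction to weak
    accuracy}\label{prop:weak}
  Suppose that a nonzero $\eta\in K^*$ vanishes on $S_0$, and that
  $\eta(v)=0$ for every channel $(\xi,v)$ with $\xi\neq0$. Then there
  is $\delta_0>0$ such that no admissible algorithm is weakly
  $\delta_0$-accurate.
\end{proposition}
\begin{proof}
  Apply Lemma~\ref{lem:rigid} to each vector of a basis of $K$. By
  Lagrange interpolation in each coordinate, $g_\eta$ lies in a
  finite-dimensional space $\Pc$ of polynomials that does not depend
  on the algorithm. There is $\delta_0\in(0,1)$ such that no nonzero
  element of $\Pc$ has a zero within $\delta_0$ of every point of the
  unit ball of $K$. Otherwise, a sequence of normalized
  counterexamples with $\delta_0\to0$ would accumulate at a nonzero
  polynomial that vanishes on this ball.

  For a weakly $\delta_0$-accurate algorithm,
  Lemma~\ref{lem:drift}(ii) now gives $g_\eta=0$. The solutions from
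  $(0,0)$ then satisfy $\eta(x(t))=0$. They stay at distance at least
  one from a unit vector $\bar x\in K$ orthogonal to $\ker\eta$, which
  contradicts weak accuracy for $f^{\bar x}$.
\end{proof}

\section{Design of a Matching Algorithm}\label{sec:design}

In this section we assume $S_\infty=K$ and fix $\delta\in(0,1]$. We
first design a drift and a centralized way to steer it with moves in
$S_0$. We then distribute the computation of these moves.

\subsection{Drift and nested references}

Let $m=\dim K-\dim S_0$. No proper subspace of $K$ that contains $S_0$
is saturated. We can therefore choose channels $(\xi_k,v_k)$,
$k\in\until{m}$, such that
\begin{align}\label{eq:chain}
  S_k=S_{k-1}\oplus\real v_k,\quad \xi_k|_{S_{k-1}}\neq0,\quad S_m=K.
\end{align}
Scale them so that $\norm{v_k}=1$ and $\xi_k(e_k)=1$ for some unit
vector $e_k\in S_{k-1}$. Write $x\in K$ uniquely as
$x=\Pi_0x+\sum_{j=1}^m y_j(x)v_j$ with $\Pi_0x\in S_0$, and let
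$\Pi_kx=\Pi_0x+\sum_{j\leq k}y_j(x)v_j$. Let $C\geq1$ bound the norms
of all the linear maps $\Pi_k$, $y_k$, $\xi_k$ and $\xi_k\Pi_{k-1}$.
For $0\leq k\leq m$, set
\begin{align*}
  \gamma&=\frac1{600C}, & \lambda_k&=\frac{\gamma^{m-k}\delta}{8},\\
  a_k&=\gamma^{2k}\lambda_0, & \omega_k&=\frac{a_k}{\gamma\lambda_k}.
\end{align*}
Both $\lambda_k$ and $a_k$ are proportional to $\delta$, and
$\omega_k$ does not depend on it. Our drift is
\begin{align}\label{eq:D}
  D(x)=\sum_{k=1}^m a_k\sin\big(\xi_k(x)/\lambda_k\big)v_k .
\end{align}
Later channels are slower and have longer wavelengths.

The velocity along $v_k$ is set by the phase $\xi_k(x)/\lambda_k$,
which can be shifted by moving along $e_k$. We sweep this phase back
and forth over a full period and distort the sweep in favor of the
desired sign of the sine. Let $\Lambda$ be the $4\pi$-periodic
function with $\Lambda(t)=|t|-\pi$ for $|t|\leq2\pi$. Given a state
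$x\in K$, a target $r\in K$ and a clock value $\theta\in\real$, set
$r_m=r$ and, for $k=m,\dots,1$,
\begin{subequations}\label{eq:refs}
  \begin{align}
    d_k&=y_k(r_k-x),\qquad
         \Lambda_k=\Lambda(\omega_k\theta/\lambda_0),\\
    \varphi_k&=\xi_k(\Pi_{k-1}r_k+x-\Pi_{k-1}x)/\lambda_k,\\
    \sigma_k&=\Lambda_k+\sat(d_k/\lambda_k)\cos(\varphi_k+\Lambda_k),\\
    r_{k-1}&=\Pi_{k-1}r_k+\lambda_k\sigma_ke_k.
  \end{align}
\end{subequations}
Then $r_k\in S_k$ and $|\sigma_k|\leq\pi+1<5$. The map
$r_0(x,r,\theta)$ is globally Lipschitz, since it is built from sums
and compositions of Lipschitz maps and products of bounded ones. Its
Lipschitz constant does not depend on $\delta$, because multiplying
$(x,r,\theta,\delta)$ by a positive number multiplies $r_0$ by that
number. We will show that it suffices to make $\Pi_0x$ follow
$r_0(x,x^*,\theta)$.

\subsection{Distributed implementation}

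As in~\cite{MC}, we compute the optimizer with virtual variables
$\zeta\in\real^{nN}$ that need not be feasible. Let $P$ be the
orthogonal projection of $\real^{nN}$ onto $K$, and consider the
scaled normal map~\cite{R}
\begin{align*}
  G(\zeta)=\frac2\mu\Big(\nabla f(P\zeta)
  +\frac{\ell^2}{\mu}(I-P)\zeta\Big).
\end{align*}
Its block $G_i$ involves no cost other than $f_i$. If $\alpha_1$ and
$\alpha_2$ are the norms of $P(\zeta-\zeta')$ and
$(I-P)(\zeta-\zeta')$, then
\begin{align}\label{eq:monotone}
  &(G(\zeta)-G(\zeta'))^T(\zeta-\zeta')\notag\\
  &\quad\geq\frac2\mu\Big(\mu\alpha_1^2-\ell\alpha_1\alpha_2
    +\frac{\ell^2}\mu\alpha_2^2\Big)\geq\norm{\zeta-\zeta'}^2 .
\end{align}
Since $P\nabla f(x^*)=0$, the point
$\zeta^*=x^*-\mu\ell^{-2}\nabla f(x^*)$ satisfies $P\zeta^*=x^*$ and
$G(\zeta^*)=0$. By~\eqref{eq:monotone},
\begin{align}\label{eq:zeta}
  \norm{x^*}\leq\norm{\zeta^*}\leq\norm{G(0)}=2\norm{\nabla f(0)}/\mu.
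\end{align}

Let $p=(x,\zeta,\theta)$. Agent $i$ owns $x_i$ and $\zeta_i$, and
agent $1$ also owns $\theta$. Let $J_i$ be the diagonal projection
onto the coordinates of $p$ that agent $i$ owns. Each agent keeps an
estimate $\hat p^i=(\hat x^i,\hat\zeta^i,\hat\theta^i)$ of $p$,
updated by leader-following consensus as in~\cite{YH}. Choose linear
maps $B_j:S_0\to K_{\Nb_j}$ whose sum is the identity on $S_0$, and
let
\begin{align*}
  u(p)=r_0(Px,P\zeta,\theta)-\Pi_0Px\in S_0.
\end{align*}
Given $\kappa>0$, the algorithm is
\begin{subequations}\label{eq:dyn}
  \begin{align}
    \dot x&=D(x)+\sum_{j=1}^NB_ju(\hat p^j),\label{eq:dyn-x}\\
    \dot\zeta_i&=-G_i(\hat\zeta^i),\qquad\dot\theta=\lambda_0,\\
    \dot{\hat p}^i&=-\kappa\sum_{j\in\Nc_i}(\hat p^i-\hat p^j)
                    -\kappa J_i(\hat p^i-p).
  \end{align}
\end{subequations}
In its block of $D$, agent $i$ needs $\xi_k(x)$ only if it belongs to
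the support of $v_k$. It then uses a linear function of
$(x_j)_{j\in\Nb_i}$ that equals $\xi_k$ on $K$. This also defines $D$
outside $K$.

\begin{remark}\longthmtitle{Resources used by the algorithm}
  Each agent stores $O(nN)$ numbers, the clock $\theta$ grows without
  bound, and the constants in our time bounds are at least exponential
  in $m$. We make no claim about infeasible initial conditions. The
  purpose of~\eqref{eq:dyn} is to show that the bounds of
  Proposition~\ref{prop:lower} are sharp in $\delta$. \demo
\end{remark}

\section{Convergence and Complexity Analysis}\label{sec:analysis}

We now analyze~\eqref{eq:dyn}, combine the outcome with the lower
bounds, and study the complexity of the resulting classification.

\subsection{Invariance and settling time}

\begin{lemma}\longthmtitle{Admissibility}\label{lem:admissible}
  For each $\kappa>0$, the algorithm~\eqref{eq:dyn} is admissible, and
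  its gain is bounded independently of $\delta$.
\end{lemma}
\begin{proof}
  The $i$th block of $B_ju(\hat p^j)$ is zero unless $j\in\Nb_i$, and
  all other terms are local by construction. For $x\in K$, the
  right-hand side of~\eqref{eq:dyn-x} is in $K$ whatever the estimates
  are. The maps $u$, $G$ and $D$ are Lipschitz uniformly in $f$ and
  $\delta$, the last one because $a_k/\lambda_k$ does not depend on
  $\delta$. This bounds the gain, and invariance follows from
  uniqueness of solutions.
\end{proof}

The next result shows that control of $\Pi_0x$ propagates along the
chain~\eqref{eq:chain}.

\begin{lemma}\longthmtitle{Steering through
    channels}\label{lem:steer}
  Let $x:[0,\infty)\to K$ be continuously differentiable with
  $\dot x-D(x)\in S_0$, let $\dot\theta=\lambda_0$, and let $r\in K$
  be constant. Evaluate~\eqref{eq:refs} along $(x(t),r,\theta(t))$.
  Then,
  \begin{enumerate}
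  \item $\norm{\dot r_k}\leq3\gamma a_k$ for $0\leq k\leq m$;
  \item if $\norm{\Pi_0x-r_0}\leq8\lambda_0$ for all
    $t\geq t_0\geq0$, then $\norm{x-r}\leq\delta$ for all
    \begin{align*}
      t\geq9^mt_0+c_0\big(1+\norm{x(0)-r}/\delta\big),
    \end{align*}
    where $c_0$ depends only on $m$ and $C$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Since $y_k$ vanishes on $S_0$,
  \begin{align}\label{eq:ydot}
    \tfrac{d}{dt}y_k(x)=a_k\sin(\xi_k(x)/\lambda_k).
  \end{align}
  In particular, $x-\Pi_{k-1}x$ has speed at most
  $\sum_{j\geq k}a_j\leq2a_k$.

  We prove (i) by downward induction, starting from $\dot r_m=0$. If
  (i) holds for some $k\geq1$, then~\eqref{eq:refs}
  and~\eqref{eq:ydot} give
  \begin{align}\label{eq:speeds}
    |\dot d_k|\leq2a_k,\quad
    \lambda_k|\dot\varphi_k|\leq3Ca_k,\quad
    \lambda_k|\dot\Lambda_k|=a_k/\gamma .
  \end{align}
  Consequently,
  \begin{align*}
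    \norm{\dot r_{k-1}}
    &\leq C\norm{\dot r_k}+|\dot d_k|+\lambda_k|\dot\varphi_k|
      +2\lambda_k|\dot\Lambda_k|\\
    &\leq(6C+2/\gamma)a_k\leq3a_k/\gamma=3\gamma a_{k-1}.
  \end{align*}

  For (ii), let $E_k=\norm{\Pi_kx-r_k}$. Suppose that
  $E_{k-1}\leq8\lambda_{k-1}=8\gamma\lambda_k$ for $t\geq t_{k-1}$. We
  find $t_k\geq t_{k-1}$ such that $E_k\leq8\lambda_k$ for
  $t\geq t_k$. By~\eqref{eq:refs} and $\xi_k(e_k)=1$,
  \begin{align}\label{eq:phase}
    \frac{\xi_k(x)}{\lambda_k}=\varphi_k+\sigma_k
    +\frac{\xi_k(\Pi_{k-1}x-r_{k-1})}{\lambda_k},
  \end{align}
  and the last term is at most $8C\gamma$ in absolute value for
  $t\geq t_{k-1}$. The signal $\Lambda_k$ has period
  $\tau_k=4\pi/\omega_k=4\pi\gamma\lambda_k/a_k$.
  By~\eqref{eq:speeds}, within one period $\varphi_k$ changes by at
  most $12\pi C\gamma\leq38C\gamma$, and $d_k$ changes by at most
  $8\pi\gamma\lambda_k\leq\lambda_k$.

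  Consider an interval $[t',t'+\tau_k]$ with $t'\geq t_{k-1}$ on which
  $d_k\geq\lambda_k$, and let $\psi(t)=\varphi_k(t')+\Lambda_k(t)$. On
  this interval the saturation equals one, so the
  phase~\eqref{eq:phase} differs from $\psi+\cos\psi$ by at most
  $(2\cdot38+8)C\gamma=84C\gamma$. Over a period, $\psi$ is uniformly
  distributed modulo $2\pi$. The mean of $\sin(\psi+\cos\psi)$ is
  therefore
  \begin{align*}
    \frac1{2\pi}\int_{-\pi}^{\pi}\cos\psi\,\sin(\cos\psi)\,d\psi
    \geq\frac5{12},
  \end{align*}
  where we used that $\sin\psi\cos(\cos\psi)$ is odd and that
  $z\sin z\geq\frac56z^2$ for $|z|\leq1$. By (i)
  and~\eqref{eq:ydot}, the mean of $\dot d_k$ on the interval is at
  most
  \begin{align*}
    \big(3C\gamma+84C\gamma-\tfrac5{12}\big)a_k\leq-a_k/4 .
  \end{align*}
  If instead $d_k\leq-\lambda_k$, the same computation with
  $\psi-\cos\psi$ gives a mean of at least $a_k/4$. Thus $|d_k|$
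  decreases by at least $a_k\tau_k/4$ over every period after
  $t_{k-1}$ on which $|d_k|\geq\lambda_k$.

  Let $t_k$ be the first time $t\geq t_{k-1}$ with
  $|d_k(t)|\leq\lambda_k$. The decrease just proved
  and~\eqref{eq:speeds} give
  \begin{align}\label{eq:tk}
    t_k&\leq t_{k-1}+4|d_k(t_{k-1})|/a_k+\tau_k\notag\\
       &\leq9t_{k-1}+4|d_k(0)|/a_k+\tau_k .
  \end{align}
  A later excursion of $|d_k|$ above $\lambda_k$ starts at the value
  $\lambda_k$, so it cannot last a full period. Hence
  $|d_k|\leq2\lambda_k$ for $t\geq t_k$. From
  \begin{align*}
    \Pi_kx-r_k=(\Pi_{k-1}x-r_{k-1})+\lambda_k\sigma_ke_k-d_kv_k
  \end{align*}
  we get $E_k\leq(8\gamma+5+2)\lambda_k\leq8\lambda_k$ for
  $t\geq t_k$, as required.

  By induction, $\norm{x-r}=E_m\leq8\lambda_m=\delta$ for $t\geq t_m$.
  To bound $t_m$, note that
  \begin{align}\label{eq:rk}
    r_k=\Pi_k\Big(r+\sum_{j>k}\lambda_j\sigma_je_j\Big),\quad
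    \sum_{j=1}^m\lambda_j|\sigma_j|\leq2\delta.
  \end{align}
  Hence $|d_k(0)|\leq C(\norm{x(0)-r}+2\delta)$. Since $a_k/\delta$
  and $\tau_k$ depend only on $k$, $m$ and $C$,
  iterating~\eqref{eq:tk} proves~(ii).
\end{proof}

It remains to verify that the distributed dynamics meet the hypothesis
of Lemma~\ref{lem:steer}(ii).

\begin{proposition}\longthmtitle{Upper bounds}\label{prop:upper}
  Let $S_\infty=K$. There is $\kappa>0$, independent of
  $\delta\in(0,1]$, for which~\eqref{eq:dyn} is $\delta$-accurate with
  settling time $O(1/\delta)$. If $S_0=K$, then~\eqref{eq:dyn} with
  $\lambda_0=0$ is exact, and its settling time for accuracy $\delta$
  is $O(1+\log(1/\delta))$.
\end{proposition}
\begin{proof}
  Consider a solution, and let
  \begin{align*}
    E=\norm{\Pi_0x-r_0(x,x^*,\theta)},\qquad Z=\norm{\zeta-\zeta^*}.
  \end{align*}
  Let $\varepsilon$ be the vector of errors $\hat p^i-p$, and
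  $R=\norm{\varepsilon}$. Then
  \begin{align*}
    \dot\varepsilon=-\kappa H\varepsilon-\mathbf{1}\otimes\dot p,\quad
    H=L\otimes I+\operatorname{diag}(J_1,\dots,J_N).
  \end{align*}
  The graph is connected and every coordinate of $p$ has an owner, so
  the smallest eigenvalue $h$ of $H$ is positive.

  We record three estimates, with constants that do not depend on
  $\delta$, $\kappa$ or $f$. First, $\Pi_0D=0$, so
  $\frac{d}{dt}\Pi_0x=\sum_jB_ju(\hat p^j)$, and this differs from
  $r_0(x,x^*,\theta)-\Pi_0x$ by $O(Z+R)$. Second, $\dot\zeta$ differs
  from $-G(\zeta)$ by $O(R)$. Third, these two facts and
  $\norm{D(x)}\leq\lambda_0$ give
  $\norm{\dot p}=O(E+Z+R+\lambda_0)$. In addition,
  Lemma~\ref{lem:steer}(i) with $r=x^*$ shows that
  $r_0(x,x^*,\theta)$ has speed at most $\lambda_0$. Using
  also~\eqref{eq:monotone}, we obtain a constant $c>0$, independent of
  $\delta$, $\kappa$ and $f$, such that
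  \begin{align*}
    \dot E&\leq-E+c(Z+R)+\lambda_0,\\
    \dot Z&\leq-Z+cR,\\
    \dot R&\leq-\kappa hR+c(E+Z+R+\lambda_0).
  \end{align*}
  The function $\Phi=E+(2c+1)Z+R/(2c)$ then satisfies
  \begin{align*}
    \dot\Phi\leq{}&-\tfrac12E-\tfrac12(2c+1)Z+\tfrac32\lambda_0\\
                 &-\Big(\frac{\kappa h}{2c}-2c^2-2c-\frac12\Big)R .
  \end{align*}
  Fix $\kappa$ so that the last parenthesis is at least $1/(4c)$. Then
  $\dot\Phi\leq-\frac12\Phi+\frac32\lambda_0$, and
  \begin{align}\label{eq:E}
    E(t)\leq\Phi(0)e^{-t/2}+3\lambda_0 .
  \end{align}
  Thus $E\leq8\lambda_0$ from some time $t_0$ on, and
  Lemma~\ref{lem:steer}(ii) shows that the algorithm is
  $\delta$-accurate. Under~\eqref{eq:normalized}, the bounds
  \eqref{eq:zeta} and~\eqref{eq:rk} show that $\Phi(0)$ and
  $\norm{x(0)-x^*}$ are bounded independently of $\delta$, the cost
  and the initial condition. We can then take
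  $t_0=O(1+\log(1/\delta))$, and the settling time is $O(1/\delta)$.

  If $S_0=K$, then $m=0$, $D=0$ and $r_0(x,r,\theta)=r$. The algorithm
  and the derivation of~\eqref{eq:E} remain valid with $\lambda_0=0$,
  and give $\norm{x(t)-x^*}\leq\Phi(0)e^{-t/2}$.
\end{proof}

We are ready to classify all networks.

\begin{theorem}\longthmtitle{Exact, approximate or
    impossible}\label{thm:main}
  For problem~\eqref{eq:problem} under Assumption~\ref{as:known},
  exactly one of the following cases occurs:
  \begin{enumerate}
  \item $S_0=K$. There is an exact admissible algorithm with finite
    gain, and $T(\delta)=\Theta(\log(1/\delta))$ as $\delta\to0$.
  \item $S_0\neq S_\infty=K$. No admissible algorithm is exact, and
    $T(\delta)=\Theta(1/\delta)$ as $\delta\to0$.
  \item $S_\infty\neq K$. No admissible algorithm with finite gain is
    $\delta$-accurate, for any $\delta>0$.
  \end{enumerate}
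  The constants in the upper bounds depend on $\Gc$, $A$, $\mu$ and
  $\ell$.
\end{theorem}
\begin{proof}
  The negative statements are Propositions~\ref{prop:exact}
  and~\ref{prop:lower}. For the positive ones, divide the vector field
  of Proposition~\ref{prop:upper} by the bound on its gain from
  Lemma~\ref{lem:admissible}. This multiplies the settling time by a
  factor that does not depend on $\delta$.
\end{proof}

Blocks $A_i$ of full row rank imply $S_0=K$~\cite[Lemma~1]{WMJ}. The
instances of~\eqref{eq:problem} that satisfy the rank condition
of~\cite{MC} thus all belong to case~(i).

\subsection{Hardness of deciding solvability}

Case (i) of Theorem~\ref{thm:main} is recognized by a rank
computation. The boundary between the other two cases is different.
Our reduction uses polynomials with one missing coefficient, a device
known from hardness results for degeneracy testing~\cite{K,Er}.

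\begin{theorem}\longthmtitle{Complexity of approximate
    solvability}\label{thm:np}
  Given a connected graph $\Gc$ and rational matrices $A_1,\dots,A_N$,
  deciding whether $S_\infty=K$ is NP-complete. Moreover, even for
  trees of radius two, it is NP-hard to distinguish between the
  following situations:
  \begin{enumerate}
  \item[(a)] $S_0\neq S_\infty=K$, so that for every $\delta>0$ there
    is an admissible $\delta$-accurate algorithm with gain at most
    one;
  \item[(b)] for some $\delta_0>0$, no admissible algorithm, of finite
    or infinite gain, is weakly $\delta_0$-accurate.
  \end{enumerate}
\end{theorem}
\begin{proof}
  We first show membership in NP. A certificate is a list of at most
  $nN$ sets $\alpha_k\subseteq V$ such that the spaces $S'_0=S_0$ and
  $S'_k=S'_{k-1}+K_{\alpha_k}$ end in $K$ and satisfy
  \begin{align*}
    S'_{k-1}\not\subseteq\sum_{i\in\alpha_k}\Uc_i\qquad\forall k.
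  \end{align*}
  This is checked in polynomial time by linear algebra. The displayed
  condition says that some functional read by all agents in $\alpha_k$
  is nonzero on $S'_{k-1}$. A certificate thus gives
  $S'_k\subseteq S_\infty$ by induction. Conversely, if $S_\infty=K$,
  the supports of the vectors $v_k$ in~\eqref{eq:chain} form a
  certificate, since then $S'_k\supseteq S_k$.

  By Proposition~\ref{prop:upper}, (b) implies $S_\infty\neq K$, so it
  remains to prove the second claim. Let $t_1,\dots,t_M$ be distinct
  integers and $M>d\geq2$. We build a network that satisfies (a) if
  some $d$ of them sum to zero, and (b) otherwise.

  \emph{The network.} Let $Q$ and $Q'$ be the spaces of real
  polynomials in $t$ of degree at most $M-d$ and $M-d+2$,
  respectively. Let $Y$ be the span of $1,t,\dots,t^{d-2}$ and $t^d$.
  The tree has a root, relays $0,\dots,M$ adjacent to the root, and
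  leaves $0,\dots,M$, with leaf $i$ adjacent to relay $i$. We
  parametrize $K$ by $(s,s',\rho)\in Q^*\times Q'^*\times Y$, and let
  $\eta\in K^*$ be the coefficient of $t^d$ in $\rho$. The decision
  variables are as follows:
  \begin{itemize}
  \item the root holds $s$ and $s'$;
  \item relay $0$ holds $s$, and leaf $0$ holds $\eta$;
  \item for $i\geq1$, relay $i$ holds the restrictions of $s$ and $s'$
    to the polynomials that vanish at $t_i$, and leaf $i$ holds
    $\rho(t_i)$.
  \end{itemize}
  We use coordinates given by the bases $t^j$ and $(t-t_i)t^j$, and
  pad all variables with zeros to a common dimension $n$. The
  parametrization is injective because $M>d$. A rational matrix $A$
  with independent rows and kernel $K$ is computable in polynomial
  time.

  Every vector with $\rho=0$ is supported on the root and its
  neighbors, so it lies in $S_0$. A vector with $\eta\neq0$ is nonzero
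  at leaf $0$ and at some other leaf, and no $\Nb_j$ contains two
  leaves. Hence $\eta$ vanishes on $S_0$, and $S_0\neq K$.

  Write $\xi\in K^*$ as $(q,q',\chi)\in Q\times Q'\times Y^*$, with
  $\xi(s,s',\rho)=s(q)+s'(q')+\chi(\rho)$. Leaf $0$ reads $\xi$ if and
  only if $q'=0$ and $\chi$ is a multiple of $\eta$. Leaf $i\geq1$
  reads $\xi$ if and only if $q(t_i)=q'(t_i)=0$ and $\chi$ is a
  multiple of evaluation at $t_i$. For $J\subseteq\until{M}$, let
  $\rho_J=\prod_{i\in J}(t-t_i)$ and $J^c=\until{M}\setminus J$.

  \emph{Some $d$ of the integers sum to zero.} If $|J|=d-2$, the
  vector $(0,0,\rho_J)$ is supported on the leaves in $J^c$. All of
  them read $(0,\rho_{J^c},0)$, which is nonzero on $S_0$. Hence
  $(0,0,\rho_J)\in S_\infty$. By Lagrange interpolation, these
  $\rho_J$ span the polynomials of degree at most $d-2$. Now let $J$
  index $d$ integers with zero sum. Then $\rho_J$ is monic of degree
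  $d$ and has no term in $t^{d-1}$, so $\rho_J\in Y$. The vector
  $(0,0,\rho_J)$ is supported on leaf $0$ and the leaves in $J^c$. All
  of them read $(\rho_{J^c},0,0)$, which is nonzero on $S_0$. So this
  vector is also in $S_\infty$. Thus $S_\infty=K$, and (a) holds.

  \emph{No $d$ of the integers sum to zero.} Let $(\xi,v)$ be a
  channel with $\xi=(q,q',\chi)$, $v=(s,s',\rho)$ and $\eta(v)\neq0$.
  Leaf $0$ reads $\xi$, so $q'=0$ and $\chi$ is a multiple of $\eta$.
  In particular, $\chi$ vanishes on the constant polynomial $1\in Y$.
  The polynomial $\rho$ has degree $d$ and its roots sum to zero, so
  at most $d-1$ of the $t_i$ are roots. Therefore at least $M-d+1$
  leaves $i\geq1$ read $\xi$. It follows that $q$ has more than $M-d$
  roots, so $q=0$. It also follows that $\chi$ is a multiple of an
  evaluation, and $\chi(1)=0$ gives $\chi=0$. Hence $\xi=0$.
  Proposition~\ref{prop:weak} applies to $\eta$, and (b) holds.
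\end{proof}

\begin{example}\longthmtitle{Four agents on a line}
  Take scalar agents $1,2,3,4$ on a line graph. All three cases of
  Theorem~\ref{thm:main} occur.

  For the constraint $x_1+x_2+x_3+x_4=0$, transfers between neighbors
  span $K$, which is case~(i).

  For the constraint $x_1+x_4=0$, which is \cite[Example~1]{WMJ} up to
  translation, $S_0=\setdef{x}{x_1=x_4=0}$. A vector of $K$ outside
  $S_0$ has agents $1$ and $4$ in its support. The only functionals
  that both read are the multiples of $x_1$, and these vanish on
  $S_0$. Hence $S_\infty=S_0$, which is case~(iii).

  Now keep $x_1+x_4=0$ and add the constraint $x_2+x_3=0$. Then $S_0$
  is spanned by $(0,1,-1,0)$, and every agent reads $x_2=-x_3$. This
  functional forms a channel with $(1,0,0,-1)$, which gives
  case~(ii). Up to the choice of positive constants $a$ and $\lambda$,
  the drift~\eqref{eq:D} is
  \begin{align*}
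    \dot x_1=a\sin(x_2/\lambda),\qquad\dot x_4=a\sin(x_3/\lambda).
  \end{align*}
  Adding a constraint has thus made the problem solvable to any
  accuracy, although reachability still fails. \demo
\end{example}

\begin{example}\longthmtitle{Shared variables}
  Suppose that each coordinate of $x$ is a copy of one of several
  scalar variables $z_a$, and that the constraints only require copies
  of the same variable to agree. Let $H_a$ be the set of agents that
  hold a copy of $z_a$. Call $a$ a \emph{source} if
  $H_a\subseteq\Nb_j$ for some $j$, and write $a\to a'$ if
  $\Nb_i\cap H_a\neq\emptyset$ for all $i\in H_{a'}$.

  The space $S_0$ is spanned by the directions of the sources. If
  $a\to a'$, the functional $z_a$ forms a channel with the direction
  of $z_{a'}$. So $S_\infty=K$ if every variable can be reached from a
  source along arrows. Conversely, let $a'$ be unreachable and
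  consider any admissible algorithm. By Lemma~\ref{lem:drift}(i),
  $\dot z_{a'}$ is a function of $x$ alone. For each reachable $a$,
  some holder of $z_{a'}$ sees no copy of $z_a$, so this function does
  not depend on $z_a$. The unreachable variables therefore evolve
  independently of the cost, and weak $\delta$-accuracy fails for
  $\delta<1/2$.

  For these constraints, then, the weak and the uniform notions of
  solvability to every accuracy coincide, and a graph search decides
  both. For the consensus constraint $(L\otimes I_n)x=0$
  of~\cite[Section~III]{MC}, they hold if and only if some agent is
  adjacent to all others. \demo
\end{example}

\section{Conclusions}\label{sec:conclusions}

For known affine equality constraints, we have determined the order of
the optimal settling time of distributed autonomous dynamics that have
fixed gain, are anytime for all initial auxiliary states, and reach a
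prescribed accuracy for all smooth and strongly convex costs. Between
the networks that can be solved exactly and those that cannot be
solved at all lies a class where accuracy $\delta$ takes time of order
$1/\delta$. Recognizing this class is NP-hard, and so is deciding
solvability to every accuracy under much weaker requirements. We have
not characterized solvability under those weaker requirements for
general affine constraints. Other open questions are whether the
intermediate class can be solved with memory per agent independent of
the network size, and how inequality constraints change the
classification.

\end{document}
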